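\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bG}{\mathbb G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\ff}{\mathfrak f}
\newcommand{\Aon}{A_{\mathrm{on}}}
\newcommand{\Aoff}{A_{\mathrm{off}}}

\title{Sharp Budget Allocation for Kernel-based Operator Learning,\\
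Uniformly in the Number of Input Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-stage kernel surrogate of an operator is built from $N$ training pairs, with $n$ observations of each input and $m$ observations of each output. Kempf (2026) bounded its error from above for fixed $n$ and derived a rule for coupling these numbers. We determine the best possible error up to constants independent of all three, and we show that the two-stage method attains it.

For outputs of smoothness $\sigma$ in $d$ variables, a discretized operator in the Mat\'ern space of order $\nu$, and inputs in the unit ball of $H^s(\Omega)^p$ with $\Omega\subseteq\R^k$, the minimax $L_2$-error has the order
\[
m^{-\sigma/d}+\min\{np,\log(eN)\}^{-\nu(s/k+1/2)}\,N^{-\nu/(np)}.
\]
The second term is smaller than the fill distance rate by an unbounded factor. For fixed $n$, the oracle rate needs only the square root of the number of training pairs that the earlier error estimate requires, and no method can do with a smaller order.

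We also obtain matching bounds for other ellipsoidal input classes, for $W^\tau_q$-norms, for noisy training outputs, and for operators that do not factor through the input observations.
\end{abstract}

\section{Introduction}

Many computational tasks require the same map $\cG$ between function spaces, typically the solution operator of a PDE, to be evaluated again and again. Operator learning replaces $\cG$ by a surrogate $\cA$ fitted to finitely many examples. Neural architectures \citep{Lu2021,Li2021} are the most common choice. Kernel surrogates are competitive with them \citep{Batlle2024} and can be studied with the tools of scattered data approximation \citep{Wendland2004}. Since every example is expensive, one wants to know how many are needed, and at which resolution.

We work in the two-stage framework of \citet{Batlle2024}. An offline kernel regression, trained on $N$ pairs, predicts $m$ values of the output from $n$ values of the input. An online kernel regression turns this prediction into a function. \citet{Kempf2026} treated the second stage as a reconstruction from perturbed data, a viewpoint that we adopt, and obtained an error estimate and a budget allocation rule. That estimate is an upper bound in terms of fill distances, and its constants depend on $n$ in an unspecified way. \citet{Weihs2026} name a joint complexity bound for sensors and training samples as an open problem, and they identify the fill distance of the encoded inputs as the obstacle.

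Other work addresses related questions. \citet{Shi2026} give resolution-independent mean-square bounds for stochastic gradient descent by means of a limiting kernel, and they show that their encoding errors are unavoidable. We consider the worst input, as \citet{Kempf2026} does. For that criterion and scalar outputs, \citet{Sung2024} prove a logarithmic upper bound for Mat\'ern kernels on Sobolev balls. Sharp results for Mat\'ern regression in a fixed dimension are given by \citet{SanzAlonso2026}. For Lipschitz operators, logarithmic rates are unavoidable \citep{Kovachki2024}. \citet{Liu2026} determines them in mean square, where random designs beat the covering rate but deterministic designs do not. Algebraic rates are available for analytic operators \citep{Alberti2026,Hoang2026}.

Our main contribution is a two-sided error estimate whose constants do not depend on $N$, $n$ or $m$ (Theorem~\ref{thm:main}). It improves both stages of the earlier analysis. Online, a short argument removes an unnecessary amplification of the learning error, under the same assumptions as before. Offline, we show that the fill distance does not describe the optimal error in high dimension. If the discretized inputs form an ellipsoid with regularly decaying semi-axes $a_1\geq a_2\geq\cdots$, then the optimal error of Mat\'ern interpolation has the order $\delta_N^\nu$, where
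\[
\delta_N=\max_j\,j^{-1/2}\Big(\frac{a_1\cdots a_j}{N}\Big)^{1/j}.
\]
The optimal fill distance is, up to a constant, the same expression without the factor $j^{-1/2}$ \citep{Gordon1987}. The central step is a dimension-free width estimate (Theorem~\ref{thm:width}).

We then extend the result in two directions. For noisy training outputs we find one additional budget condition, on the product $Nm$ (Theorem~\ref{thm:noise}). For operators that depend on the whole input function, and not only on its $n$ observations, we find the sharp contribution of each of $N$, $n$ and $m$ (Theorem~\ref{thm:nog}).

Section~\ref{sec:setting} describes the framework and the earlier estimate. Section~\ref{sec:kernel} contains the approximation results for the two stages. Section~\ref{sec:error} combines them and derives the budget rules, and Section~\ref{sec:conclusion} concludes.

\section{The Two-Stage Framework and Its Minimax Error}\label{sec:setting}

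We fix the notation, recall the estimate that we improve, and define what optimality means.

\subsection{The Setting}

Let $\cM$ be a compact subset of a Banach space of functions $u:\Omega\to\R^p$, $\Omega\subseteq\R^k$, with bounded point evaluations. Let $\cD\subseteq\R^d$ be a bounded Lipschitz domain, and let $\cV$ be a reproducing kernel Hilbert space (RKHS) that is norm-equivalent to $H^\sigma(\cD)^\ell$, $\sigma>d/2$. The target is an operator $\cG:\cM\to\cV$. Errors are measured in $W^\tau_q=W^\tau_q(\cD)^\ell$, with Slobodeckij norms for fractional $\tau$. Here $1\leq q\leq\infty$ and $\tau\geq0$, with $\tau$ an integer if $q=\infty$, and we assume
\[
\theta:=\tau+d\Big(\frac12-\frac1q\Big)_+<\sigma .
\]

Sets $X\subseteq\Omega$ of $n$ points and $Y\subseteq\cD$ of $m$ points define evaluation maps $S_X$ and $S_Y$ with values in $\R^{np}$ and $\R^{m\ell}$. We write $B=S_X(\cM)$. Training inputs $u_1,\dots,u_N\in\cM$ give the list $U=(z_1,\dots,z_N)$ with $z_i=S_Xu_i$. The fill distances of $Y$ in $\cD$ and of $U$ in $B$ are denoted by $h_Y$ and $h_U$. We call $Y$ \emph{quasi-uniform} if, for a fixed $c_0$, we have $h_Y\leq c_0m^{-1/d}$ and distinct points are at least $c_0^{-1}m^{-1/d}$ apart. The definition for $X$ is analogous.

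The surrogate is $\cA=\Aon\circ\Aoff\circ S_X$. The function $\Aoff:B\to\R^{m\ell}$ is the kernel ridge regression of the training outputs on $U$ with parameter $\mu\geq0$, where $\mu=0$ means interpolation. For $\lambda>0$, the online stage is
\[
\Aon(\mathbf v)=\operatorname*{arg\,min}_{f\in\cV}\ \|S_Yf-\mathbf v\|_2^2+\lambda\|f\|_\cV^2 .
\]
The rate $m^{-(\sigma-\theta)/d}$ of reconstruction from exact values is called the \emph{oracle rate}.

\subsection{Observations about the Established Estimate}

\begin{assumption}[\citealp{Kempf2026}]\label{ass:K}
The set $B$ is the closure of a bounded Lipschitz domain. The offline RKHS is norm-equivalent to $H^\alpha(B)^{m\ell}$, where $\nu:=\alpha-np/2>0$. It contains a \emph{discretized operator} $g$, that is, a function with $g\circ S_X=S_Y\circ\cG$ on $\cM$.
\end{assumption}

Under this assumption, for exact data and small enough $h_Y$ and $h_U$, \citet[Section~4]{Kempf2026} proves
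\begin{gather}
\|\cG(u)-\cA(u)\|_{W^\tau_q}\leq C_1\ff_1\|\cG(u)\|_{H^\sigma}+C_2\ff_2\|g\|_{H^\alpha},\label{eq:Kempf}\\
\ff_1=h_Y^{\sigma-\theta}+\sqrt\lambda\,h_Y^{d/2-\theta},\qquad
\ff_2=\lambda^{-1/2}\big(h_U^\nu+\sqrt\mu\big).\notag
\end{gather}
With the abbreviation
\[
N_*:=m^{\sigma np/(d\nu)},
\]
the budget rule stated there for $q=2$ reads $N\geq N_*^{1-d/(2\sigma)}$. Three points motivate our analysis.

\begin{observation}[Amplification of the learning error]\label{obs:amp}
The function $g$ has $m\ell$ components. For a fixed nonzero operator and quasi-uniform $Y$, its norm grows at least like $\sqrt m$, because $\|S_Y\cG(u)\|_2$ does for some $u$. Moreover, for every $\lambda$,
\[
\ff_1\cdot\sqrt m\,\ff_2\gtrsim m^{\theta/d}N^{-\nu/(np)} .
\]
Hence \eqref{eq:Kempf} certifies the oracle rate only if $N\gtrsim N_*^{2-\theta/\sigma}$. At the threshold of the stated rule, with the choice $\lambda\asymp h_Y^{2\sigma-d}$ made there, $\ff_2$ does not tend to zero.
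\end{observation}

\begin{observation}[Dependence on $n$]\label{obs:n}
The constant $C_2$ and the admissible size of $h_U$ come from a sampling inequality in dimension $np$. Their dependence on $n$ is not controlled, so \eqref{eq:Kempf} cannot be used to compare different values of $n$.
\end{observation}

\begin{observation}[Existence of $g$]\label{obs:g}
If $g$ exists, then the $n$ observations lose no information about $S_Y\cG(u)$. The estimate therefore says nothing about how large $n$ has to be when $\cM$ is infinite-dimensional.
\end{observation}

\subsection{Proposed Framework}

To compare dimensions we need a norm that is defined in all of them. On a real Hilbert space with norm $|\cdot|$, the Mat\'ern kernel of order $\nu>0$ is a mixture of Gaussians in the sense of \citet{Schoenberg1938}:
\begin{equation}\label{eq:matern}
K(z,z')=\int_0^\infty e^{-t|z-z'|^2}\,d\varrho(t),\qquad
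d\varrho(t)=\frac{t^{-\nu-1}e^{-1/(4t)}}{4^\nu\Gamma(\nu)}\,dt .
\end{equation}
The measure $\varrho$ has mass one, and $\varrho([T,\infty))\asymp(1+T)^{-\nu}$. Let $\cH_K$ be the RKHS of $K$. We write $\|\cdot\|_K$ for the norms of both $\cH_K$ and $\cH_K^{m\ell}$.

We fix an inner product on $\R^{np}$. Except in Theorem~\ref{thm:general}, the offline kernel is $K$ times the identity matrix. On a Lipschitz domain $B$, the space $\cH_K$ is norm-equivalent to $H^{\nu+np/2}(B)$ \citep{Wendland2004}, so this choice is covered by Assumption~\ref{ass:K}.

\begin{definition}[Minimax error]
Let $\bG$ be the class of operators with $\sup_{u\in\cM}\|\cG(u)\|_\cV\leq1$ that have a discretized operator with $\|g\|_K\leq\sqrt m$. A \emph{method} fixes $u_1,\dots,u_N\in\cM$ and receives the data
\[
\mathbf v_i=S_Y\cG(u_i)+\kappa\boldsymbol\xi_i,\qquad 1\leq i\leq N,
\]
where $0\leq\kappa\leq1$ and the $\boldsymbol\xi_i$ are independent standard Gaussian vectors. It returns $\cA(u)$, an arbitrary measurable function of the data and of $S_Xu$. We set
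\[
\cE_\kappa(\bG):=\inf_{\text{methods}}\ \sup_{\cG\in\bG}\ \sup_{u\in\cM}\ \E\|\cG(u)-\cA(u)\|_{W^\tau_q}.
\]
\end{definition}

The bound $\|g\|_K\leq\sqrt m$ is the scaling found in Observation~\ref{obs:amp}. It holds for every $Y$ if each map $S_Xu\mapsto\cG(u)(y)$, $y\in\cD$, has norm at most one.

We describe the size of $B$ by ellipsoids. If $\cM$ is a ball in a Hilbert space, then $B$ is itself an ellipsoid.

\begin{definition}[Regular ellipsoid]
An ellipsoid $E$ with semi-axes $a_1\geq\dots\geq a_D>0$ is \emph{$\Lambda$-regular} if
\[
\Lambda^{-j}\leq a_j\leq\Lambda\quad\text{and}\quad\sum_{i=j}^Da_i^2\leq\Lambda\,j\,a_j^2,\qquad 1\leq j\leq D .
\]
For $N\geq1$ we put
$\displaystyle\delta_N:=\max_{1\leq j\leq D}j^{-1/2}(a_1\cdots a_j/N)^{1/j}$.
\end{definition}

Every finite-dimensional ellipsoid is regular for some $\Lambda\geq1$. One value of $\Lambda$ serves for all $D$ if $a_j\asymp j^{-\beta}$ with $\beta>1/2$, or if $a_j\asymp\exp(-cj^b)$ with $0<b\leq1$. A similar tail condition appears in \citet{Yang2017}. Directly from the definition,
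\begin{equation}\label{eq:doubling}
\Lambda^{-1}\leq\delta_1=a_1\leq\Lambda,\qquad \delta_r\leq\delta_i\leq(r/i)\,\delta_r\quad\text{for } i\leq r .
\end{equation}

Unless stated otherwise, constants depend only on $\cD$, $\cV$, $\tau$, $q$, $\nu$, $c_0$ and $\Lambda$. For Sobolev balls they may also depend on $\Omega$, $s$ and $p$. They do not depend on $N$, $n$, $m$, $D$, $\kappa$, $\lambda$ or $\mu$.

\section{Kernel-based Learning in the Two Stages}\label{sec:kernel}

The online stage takes place in the fixed dimension $d$, where classical tools suffice. The offline stage needs estimates that are free of the dimension.

\subsection{Sampling Inequalities and Perturbed Data}

We use two standard inequalities for $f\in H^\sigma(\cD)^\ell$:
\begin{align}
\|f\|_{L_2}&\leq C\big(h_Y^\sigma\|f\|_{H^\sigma}+h_Y^{d/2}\|S_Yf\|_2\big),\label{eq:sampling}\\
\|f\|_{W^\tau_q}&\leq C\|f\|_{L_2}^{1-\theta/\sigma}\|f\|_{H^\sigma}^{\theta/\sigma}.\label{eq:GN}
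\end{align}
The first is the sampling inequality \citep{Arcangeli2007} if $h_Y$ is below a fixed threshold, and it is trivial otherwise. The second is H\"older's inequality if $\theta=0$. For $\theta>0$ it follows from $(L_2,H^\sigma)_{\theta/\sigma,1}=B^\theta_{2,1}\hookrightarrow B^\tau_{q,1}\hookrightarrow W^\tau_q$. We also use that the embedding $H^\sigma\hookrightarrow L_2$ has singular values of order $j^{-\sigma/d}$. See \citet{Triebel2006} for these facts.

The next estimate follows the approach to smoothing of \citet{WendlandRieger2005}. The sampling inequality is applied to the propagated perturbation as well as to the exact data. Let $\mathbf K_Y=S_YS_Y^*$ be the online kernel matrix, and put
\[
\ff_0:=\min\big\{1,\ h_Y^\sigma+\sqrt\lambda\,h_Y^{d/2}\big\}^{1-\theta/\sigma},\qquad
\|\mathbf e\|_\lambda^2:=\mathbf e^{\mathsf T}\mathbf K_Y(\mathbf K_Y+\lambda I)^{-1}\mathbf e\leq\|\mathbf e\|_2^2 .
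\]

\begin{proposition}\label{prop:online}
For all nonempty $Y$, all $\lambda>0$, $v\in\cV$ and $\mathbf e\in\R^{m\ell}$,
\[
\|v-\Aon(S_Yv+\mathbf e)\|_{W^\tau_q}\leq C\ff_0\big(\|v\|_\cV+\lambda^{-1/2}\|\mathbf e\|_\lambda\big).
\]
If $Y$ is quasi-uniform and $\lambda=m\eta^2$ with $\eta\geq m^{-\sigma/d}$, then $\ff_0\leq C\eta^{1-\theta/\sigma}$.
\end{proposition}

\begin{proof}
Write $S=S_Y$ and
\[
[f]^2:=\|f\|_\cV^2+\lambda^{-1}\|Sf\|_2^2=\lambda^{-1}\langle(S^*S+\lambda)f,f\rangle_\cV .
\]
By \eqref{eq:sampling}, $\|f\|_{L_2}\leq C\min\{1,h_Y^\sigma+\sqrt\lambda h_Y^{d/2}\}[f]$. Hence \eqref{eq:GN} gives $\|f\|_{W^\tau_q}\leq C\ff_0[f]$. Since $\Aon=(S^*S+\lambda)^{-1}S^*=S^*(SS^*+\lambda)^{-1}$, we have $v-\Aon Sv=\lambda(S^*S+\lambda)^{-1}v$, and therefore
\[
[v-\Aon Sv]^2=\lambda\langle v,(S^*S+\lambda)^{-1}v\rangle_\cV\leq\|v\|_\cV^2,\qquad
[\Aon\mathbf e]^2=\lambda^{-1}\|\mathbf e\|_\lambda^2 .
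\]
The triangle inequality gives the estimate. The last claim follows from $h_Y\leq c_0m^{-1/d}$.
\end{proof}

\begin{lemma}\label{lem:singular}
If $Y$ is quasi-uniform, then the singular values of $m^{-1/2}S_Y:H^\sigma(\cD)^\ell\to\R^{m\ell}$ satisfy $s_j\asymp j^{-\sigma/d}$ for $1\leq j\leq m\ell$.
\end{lemma}

\begin{proof}
Extend $f$ to $\R^d$ by an operator that is bounded in both $L_2$ and $H^\sigma$. The scaled Sobolev embedding on disjoint balls of radius $\asymp m^{-1/d}$ around the points of $Y$ gives
\[
m^{-1/2}\|S_Yf\|_2\leq C\big(\|f\|_{L_2}+m^{-\sigma/d}\|f\|_{H^\sigma}\big).
\]
The min-max principle then yields $s_j\leq Cj^{-\sigma/d}$. Bump functions on these balls interpolate any $\mathbf v$ with $H^\sigma$-norm at most $Cm^{\sigma/d-1/2}\|\mathbf v\|_2$, so $s_j\geq cm^{-\sigma/d}$. Finally, \eqref{eq:sampling} and the min-max principle give $j^{-\sigma/d}\leq C(m^{-\sigma/d}+s_j)\leq C's_j$.
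\end{proof}

The lower bounds use the following test outputs. Fix an open cube in $\cD$. Given $0<\varepsilon\leq1$, let $M=\lceil\varepsilon^{-1/\sigma}\rceil$ and divide the cube into $M^d$ congruent open cubes $Q_i$. Let $\psi_i\in C_c^\infty(Q_i)^\ell$ be rescaled copies of one nonzero function whose values have Euclidean norm at most one. Then
\begin{equation}\label{eq:bumps}
\Big\|\sum_i\chi_i\psi_i\Big\|_\cV\leq CM^{\sigma-d/2}\|\chi\|_2,\quad
|\psi_i|_{W^\tau_q(Q_i)}\asymp M^{\tau-d/q},\quad
\|f\|_{W^\tau_q}\geq\big\|\big(|f|_{W^\tau_q(Q_i)}\big)_i\big\|_q .
\end{equation}
The first bound follows by scaling for integer orders and by interpolation in general. The other two follow from the definition of the seminorm of order $\tau$. We call $Q_i$ \emph{sparse} if it contains at most $2mM^{-d}$ points of $Y$. At least half of the cubes are sparse.

\begin{lemma}\label{lem:test}
For every $Y$ and $0<\varepsilon\leq1$ there is $v_\varepsilon\in\cV$ with
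\[
\|v_\varepsilon\|_\cV\leq\varepsilon^{-1},\qquad\|S_Yv_\varepsilon\|_2\leq\sqrt m,\qquad\|v_\varepsilon\|_{W^\tau_q}\geq c\,\varepsilon^{-\theta/\sigma}.
\]
If $\varepsilon\leq(3m)^{-\sigma/d}$, then $S_Yv_\varepsilon=0$.
\end{lemma}

\begin{proof}
For $q\leq2$, take a small multiple of the sum of the $\psi_i$ over the sparse cubes. For $q>2$, take a small multiple of $M^{d/2}\psi_i$ for one sparse cube. The three bounds follow from \eqref{eq:bumps} and from sparsity. If $\varepsilon\leq(3m)^{-\sigma/d}$, then $2mM^{-d}<1$, so sparse cubes contain no point of $Y$.
\end{proof}

\subsection{A Dimension-Free Width Estimate}

Let $E$ be a $\Lambda$-regular ellipsoid. Since $K$ is invariant under isometries, we may write $E=\{z\in\R^D:\sum_jz_j^2/a_j^2\leq1\}$. In this subsection, subscripts denote coordinates. Let $\mathcal L$ be the complex $L_2$-space of the product of $\varrho$ with the standard Gaussian measure on $\R^D$. The features
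\[
\varphi(z)(t,\xi):=\exp\big(\mathrm i\sqrt{2t}\,\xi\cdot z\big)
\]
have modulus one and satisfy $\langle\varphi(z),\varphi(z')\rangle_{\mathcal L}=K(z,z')$.

\begin{theorem}\label{thm:width}
For every $N\geq1$ there is a subspace $V\subseteq\mathcal L$ of dimension at most $N$ such that
\[
\sup_{z\in E}\operatorname{dist}(\varphi(z),V)\leq C(\nu,\Lambda)\,\delta_N^\nu .
\]
\end{theorem}

The proof covers the $J$ longest directions of $E$ by balls of radius $h$ and uses polynomials of degree proportional to $J$ on each ball. This multiplies the dimension by $C^J$, which costs only a constant factor in $h$, and it resolves the scale $h/\sqrt J$. The short directions are handled by weighted degrees, a device familiar from parametric PDEs \citep{CohenDeVore2015}.

\begin{proof}
Fix an integer $c_1\geq\max\{\nu+1,\ 12\nu\log(2\Lambda^2)\}$, and put $L=3\cdot2^{c_1}e^{5\Lambda}$ and $\delta=\delta_N$. If $a_1<L\delta$, then $V=\{0\}$ has error $1\leq(\Lambda L\delta)^\nu$. Otherwise let $J$ be the largest $j\leq D$ with $a_j\geq L\delta\sqrt j$, and set
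\[
h=L\delta\sqrt J,\qquad M=c_1J,\qquad T=\frac{M}{64h^2}=\frac{c_1}{64L^2\delta^2}.
\]

\emph{Step 1: Covering.} We have $a_j\geq h$ for $j\leq J$, and $a_1\cdots a_J\leq N(h/L)^J$ by the definition of $\delta$. Let $E'$ be the section of $E$ by the first $J$ axes, and let $Z$ be a maximal $h$-separated subset of $E'$. The open $J$-dimensional balls of radius $h/2$ around the points of $Z$ are disjoint and lie in $\frac32E'$. Thus
\[
\#Z\leq\prod_{j\leq J}\frac{3a_j}{h}\leq N(3/L)^J .
\]
Every $z\in E$ can be written as $z=z^0+y$ with $z^0\in Z$ and
\begin{equation}\label{eq:offset}
\sum_{j\leq J}y_j^2\leq h^2,\qquad\sum_{j>J}y_j^2/a_j^2\leq1 .
\end{equation}

\emph{Step 2: The subspace.} Put $b_j=1$ for $j\leq J$. For $j>J$, let $b_j$ be the largest integer with $2^{b_j}a_j^2\leq4h^2$. For these $j$, the maximality of $J$ gives $a_j^2<L^2\delta^2(J+1)\leq2h^2$, so $b_j\geq1$. Also $2^{-b_j}<a_j^2/(2h^2)$. By regularity, $\sum_{j>J}a_j^2\leq2\Lambda(J+1)h^2\leq4\Lambda Jh^2$. Hence $\sum_j2^{-b_j}\leq J/2+2\Lambda J\leq\frac52\Lambda J$.

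Let $I=\{\mathbf k\in\mathbb N_0^D:\ \mathbf b\cdot\mathbf k\leq M\}$. Using $(1-x)^{-1}\leq e^{2x}$ on $[0,1/2]$, we get
\[
\#I\leq\sum_{\mathbf k\in\mathbb N_0^D}2^{M-\mathbf b\cdot\mathbf k}=2^M\prod_j(1-2^{-b_j})^{-1}\leq2^Me^{5\Lambda J}=(L/3)^J .
\]
Let $V$ be spanned by the functions $\mathbf 1_{t<T}\,\varphi(z^0)\,t^{|\mathbf k|/2}\xi^{\mathbf k}$ with $z^0\in Z$ and $\mathbf k\in I$, where $|\mathbf k|=\sum_jk_j$. Then $\dim V\leq\#Z\cdot\#I\leq N$.

\emph{Step 3: Local expansion.} Fix $z=z^0+y$ as in Step~1. Consider the entire function
\[
F(\zeta)=\exp\Big(\mathrm i\sqrt{2t}\sum_j\zeta^{b_j}y_j\xi_j\Big)=\sum_{r\geq0}F_r(t,\xi)\,\zeta^r .
\]
Then $\varphi(z)=\varphi(z^0)F(1)$. The coefficient $F_r$ is a linear combination of the $t^{|\mathbf k|/2}\xi^{\mathbf k}$ with $\mathbf b\cdot\mathbf k=r$, so $\mathbf 1_{t<T}\,\varphi(z^0)\sum_{r\leq M}F_r$ lies in $V$. Consequently
\begin{equation}\label{eq:dist}
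\operatorname{dist}(\varphi(z),V)^2\leq\varrho([T,\infty))+\int_0^T\Delta(t)\,d\varrho(t),\qquad
\Delta(t):=\E_\xi\Big|\sum_{r>M}F_r\Big|^2 .
\end{equation}
The first term is at most $CT^{-\nu}\leq C'\delta^{2\nu}$. The Gaussian moment generating function gives
\[
\E_\xi|F(\zeta)|^2=\exp\Big(4t\sum_j(\operatorname{Im}\zeta^{b_j})^2y_j^2\Big).
\]
Let $R^2\geq2$. The Cauchy--Schwarz inequality and Parseval's identity on $|\zeta|=R$ yield
\begin{equation}\label{eq:Delta}
\Delta(t)\leq\sum_{r>M}R^{-2r}\cdot\sum_{r\geq0}R^{2r}\,\E_\xi|F_r|^2
\leq R^{-2M}\exp\Big(4t\sum_jR^{2b_j}y_j^2\Big).
\end{equation}

\emph{Step 4: Choice of $R$.} Let $t<T$. If $J=D$, then all $b_j$ equal one, and we take $R^2=2T/t$. By \eqref{eq:offset} and \eqref{eq:Delta},
\[
\Delta(t)\leq\Big(\frac t{2T}\Big)^Me^{M/8}\leq\Big(\frac tT\Big)^{\nu+1}.
\]
The density of $\varrho$ is at most $Ct^{-\nu-1}$, so the integral in \eqref{eq:dist} is at most $CT^{-\nu}$.

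If $J<D$, we take $R^2=2$. By \eqref{eq:offset}, $\sum_j2^{b_j}y_j^2\leq2h^2+4h^2$, and so
\[
\Delta(t)\leq2^{-M}e^{M/2}\leq e^{-M/6}\leq(2\Lambda^2)^{-2\nu J}.
\]
On the other hand, $L\delta>a_{J+1}/\sqrt{J+1}\geq\Lambda^{-J-1}/\sqrt{J+1}\geq(2\Lambda^2)^{-J}$. Thus $\Delta(t)\leq(L\delta)^{2\nu}$.

In both cases the right-hand side of \eqref{eq:dist} is at most $C\delta^{2\nu}$.
\end{proof}

\subsection{Two-Sided Bounds for the Power Function}

For a list $U=(z_1,\dots,z_N)$, in which repetitions are allowed, the \emph{power function} is given by
\[
P_{\mu,U}(z)^2:=\min_{w\in\R^N}\ \Big\|K(\cdot,z)-\sum_iw_iK(\cdot,z_i)\Big\|_K^2+\mu\|w\|_2^2 .
\]
With a minimizer $w(z)$, the offline prediction is $\Aoff(z)=\sum_iw_i(z)\mathbf v_i$. The reproducing property, applied to each component of $g$, gives
\begin{equation}\label{eq:power}
\Big\|g(z)-\sum_iw_i(z)g(z_i)\Big\|_2\leq P_{\mu,U}(z)\|g\|_K,\qquad\mu\|w(z)\|_2^2\leq P_{\mu,U}(z)^2 .
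\end{equation}

We call $U$ \emph{greedy} in $B$ if each $z_i$ maximizes $P_{\mu,(z_1,\dots,z_{i-1})}$ over $B$ \citep{DeMarchi2005}. This rule does not use the training outputs. The passage from widths to greedy points through determinants goes back to \citet{DeVore2013} and \citet{Santin2017}; see also \citet{Neumayer2026}. For $\mu>0$ it is the information gain argument of \citet{Srinivas2010}. We give a proof in order to keep track of the constants.

\begin{proposition}\label{prop:upper}
Let $B$ be a compact subset of a $\Lambda$-regular ellipsoid $E$, let $\mu\geq0$, and let $U$ be greedy in $B$. Then
\[
\max_BP_{\mu,U}^2\leq C\Big(\delta_r^{2\nu}+\frac{\mu r}{N}\Big),\qquad 1\leq r\leq N .
\]
\end{proposition}

\begin{proof}
Let $\mathbf K_U$ be the kernel matrix of any $N$ points of $E$, with eigenvalues $\gamma_1\geq\dots\geq\gamma_N$. Split the features into their components in the space of Theorem~\ref{thm:width}, taken with $r$ in place of $N$, and orthogonal to it. This writes $\mathbf K_U$ as a sum of two positive semidefinite matrices, one of rank at most $r$ and one of trace at most $CN\delta_r^{2\nu}$. By Weyl's inequality,
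\begin{equation}\label{eq:tail}
\sum_{i>r}\gamma_i\leq CN\delta_r^{2\nu}.
\end{equation}
Apply this with $\lfloor i/2\rfloor$ in place of $r$, or use $\gamma_1\leq N$ if $i=1$. Together with \eqref{eq:doubling} we obtain $\gamma_i\leq CN\delta_i^{2\nu}/i$. By \eqref{eq:doubling} again,
\[
\gamma_i\leq\bar\gamma\,(r/i)^{2\nu+1}\quad\text{for }i\leq r,\qquad\bar\gamma:=CN\delta_r^{2\nu}/r .
\]
Now use $\prod_{i\leq r}(r/i)\leq e^r$, the inequality of arithmetic and geometric means, and \eqref{eq:tail}:
\begin{equation}\label{eq:det}
\det(\mathbf K_U+\mu I)\leq e^{(2\nu+1)r}(\bar\gamma+\mu)^r\prod_{i>r}(\gamma_i+\mu)
\leq e^{(2\nu+1)r}\big(\mu+C\delta_r^{2\nu}\big)^N .
\end{equation}
Gram--Schmidt orthogonalization of the vectors $(K(\cdot,z_i),\sqrt\mu\,e_i)\in\cH_K\times\R^N$ shows that
\[
\det(\mathbf K_U+\mu I)=\prod_{i=1}^N\big(P_{\mu,(z_1,\dots,z_{i-1})}(z_i)^2+\mu\big).
\]
The power function does not increase when points are added. For greedy $U$, every factor is therefore at least $\max_BP_{\mu,U}^2+\mu$. Hence
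\[
\max_BP_{\mu,U}^2\leq e^{(2\nu+1)r/N}\big(\mu+C\delta_r^{2\nu}\big)-\mu\leq C'\Big(\delta_r^{2\nu}+\frac{\mu r}N\Big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:lower}
Let $E$ be a $\Lambda$-regular ellipsoid in a Hilbert space, and let $U$ be any list of $N$ points of that space.
\begin{enumerate}
\item We have $\max_EP_{0,U}\geq c\,\delta_N^\nu$.
\item For every $r\geq1$ there are $z\in E$ and $f\in\cH_K$ with $\|f\|_K\leq1$ such that
\[
f(z)=\sup|f|\asymp\delta_r^\nu\qquad\text{and}\qquad\sum_{i=1}^Nf(z_i)^2\leq\frac Nr\,f(z)^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $j$ attain the maximum in $\delta_r$. In its principal coordinates, $E$ contains the box $\prod_{i\leq j}[-a_i/\sqrt j,a_i/\sqrt j]$, which has $j$-dimensional volume $2^jr\delta_r^j$. Let $\E_z$ denote the mean over this box, and put $T=\pi/\delta_r^2$. For $t\geq T$ and any point $z'$,
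\begin{equation}\label{eq:mean}
\E_ze^{-t|z-z'|^2}\leq\frac{(\pi/t)^{j/2}}{2^jr\delta_r^j}\leq\frac1{2r}.
\end{equation}
Since $\delta_r\leq\Lambda$, we also have $\varrho([T,\infty))\asymp\delta_r^{2\nu}$.

(1) Take $r=N$ and $t\geq T$. By \eqref{eq:mean} and Schur's test, the integral operator of the Gaussian kernel $e^{-t|z-z'|^2}$ on the box has norm at most $1/(2N)$. Thus $\E_zf(z)^2\leq1/(2N)$ for every unit vector $f$ of its RKHS. The squared power function of this Gaussian kernel is $P_t^2=1-\sum_if_i^2$, with at most $N$ orthonormal functions $f_i$. So $\E_zP_t(z)^2\geq1/2$. The minimum of an integral is at least the integral of the minima, and hence \eqref{eq:matern} gives
\[
\E_zP_{0,U}(z)^2\geq\int_T^\infty\E_zP_t(z)^2\,d\varrho(t)\geq\tfrac12\varrho([T,\infty)).
\]

(2) Let $K_T$ be the part of the integral \eqref{eq:matern} over $t\geq T$. As $K-K_T$ is positive semidefinite, the function $f=K_T(\cdot,z)/\varrho([T,\infty))^{1/2}$ has $\|f\|_K\leq1$. It satisfies $0\leq f\leq f(z)=\varrho([T,\infty))^{1/2}$, so that $f(z_i)^2\leq K_T(z_i,z)$. By \eqref{eq:mean},
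\[
\E_z\sum_iK_T(z_i,z)\leq\frac N{2r}\,\varrho([T,\infty)).
\]
Choose $z$ at which the sum does not exceed its mean.
\end{proof}

\begin{remark}[Random training inputs]\label{rem:random}
Let $z,z_1,\dots,z_N$ be independent samples from any distribution on $E$, and let $r\leq N$. Then $P_{0,U}(z)\leq C\delta_r^\nu$ with probability at least $1-(r-1)/(N+1)$. Indeed, by \eqref{eq:det} the kernel matrix of any $r$ points of $E$ has determinant at most $(C\delta_r^\nu)^{2r}$. So fewer than $r$ of the $N+1$ features can be farther than $C\delta_r^\nu$ from the span of all the others. The claim follows by exchangeability.
\end{remark}

\section{Sharp Error Analysis and Budget Allocation}\label{sec:error}

We now combine the two stages. Every upper bound applies Proposition~\ref{prop:online} with
\[
v=\cG(u),\qquad\mathbf e=\Aoff(S_Xu)-S_Y\cG(u).
\]

\subsection{Exact Training Data}

We begin with the hypotheses of \eqref{eq:Kempf}, including a general offline kernel.

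\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:K} hold, let $\kappa=0$, and let $h_U$ be sufficiently small. Then for all $\lambda>0$, $\mu\geq0$ and $u\in\cM$,
\[
\|\cG(u)-\cA(u)\|_{W^\tau_q}\leq C\ff_0\big(\|\cG(u)\|_{H^\sigma}+C_b\,\ff_2\|g\|_{H^\alpha}\big),
\qquad\ff_0\leq\min\{1,\ff_1\},
\]
where $C_b$ depends on $B$ and on the offline kernel.
\end{theorem}

\begin{proof}
The sampling inequality on $B$ gives $\|\mathbf e\|_2\leq C_b(h_U^\nu+\sqrt\mu)\|g\|_{H^\alpha}$ \citep[Section~3.3]{Kempf2026}. Insert this into Proposition~\ref{prop:online}. For the last inequality, the number $x=h_Y^\sigma+\sqrt\lambda h_Y^{d/2}$ is at least $h_Y^\sigma$, so $x^{1-\theta/\sigma}\leq xh_Y^{-\theta}=\ff_1$.
\end{proof}

Thus the first term of \eqref{eq:Kempf} does not increase, and the second is multiplied by $\ff_0$. For $\lambda\asymp h_Y^{2\sigma-d}$, this factor has the order $h_Y^{\sigma-\theta}$. We now return to the Mat\'ern kernel and state the main result.

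\begin{theorem}\label{thm:main}
Let $Y$ be quasi-uniform and $\kappa=0$. For training inputs $U$ in the compact set $B$, put $\eta_U=m^{-\sigma/d}+\max_BP_{0,U}$.
\begin{enumerate}
\item Let $\cG$ have a discretized operator $g\in\cH_K^{m\ell}$. With $\mu=0$ and $\lambda=m\eta_U^2$, the two-stage surrogate satisfies, for all $u\in\cM$,
\[
\|\cG(u)-\cA(u)\|_{W^\tau_q}\leq C\eta_U^{1-\theta/\sigma}\big(\|\cG(u)\|_\cV+m^{-1/2}\|g\|_K\big).
\]
\item Every method with these training inputs has worst-case error at least $c\,\eta_U^{1-\theta/\sigma}$ on $\bG$.
\item Let $E$ be a $\Lambda$-regular ellipsoid. If $B\subseteq E$, then $\eta_U\leq C(m^{-\sigma/d}+\delta_N^\nu)$ for greedy $U$. If $B\supseteq E$, then $\eta_U\geq c(m^{-\sigma/d}+\delta_N^\nu)$ for every $U$.
\end{enumerate}
In particular, if $B=E$, then
\[
\cE_0(\bG)\asymp\big(m^{-\sigma/d}+\delta_N^\nu\big)^{1-\theta/\sigma}
\]
for all $N,n,m\geq1$, and the two-stage method with greedy inputs attains this order.
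\end{theorem}

\begin{proof}
(1) By \eqref{eq:power}, $\lambda^{-1/2}\|\mathbf e\|_2\leq m^{-1/2}\|g\|_K$. Apply Proposition~\ref{prop:online}.

(2) Let $\|f\|_K\leq1$ and $\varepsilon=\max_B|f|>0$. Then $\varepsilon\leq1$, and by Lemma~\ref{lem:test} the two operators
\[
\cG_\pm(u)=\pm f(S_Xu)\,v_\varepsilon
\]
belong to $\bG$. If $f$ vanishes on $U$, or if $S_Yv_\varepsilon=0$, they produce the same data. At an input where $|f(S_Xu)|=\varepsilon$, the method then errs for one of them by at least $\varepsilon\|v_\varepsilon\|_{W^\tau_q}\geq c\,\varepsilon^{1-\theta/\sigma}$.

First take $f=(3m)^{-\sigma/d}K(\cdot,z)$ with $z\in B$. Then $\varepsilon=(3m)^{-\sigma/d}$ and $S_Yv_\varepsilon=0$. Next let $z$ maximize $P_{0,U}$ on $B$, where we may assume that the maximum is positive. Let $f$ be the normalized component of $K(\cdot,z)$ orthogonal to all $K(\cdot,z_i)$. Then $f$ vanishes on $U$, and $\varepsilon\geq f(z)=\max_BP_{0,U}$. The larger of the two resulting bounds proves the claim.

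(3) This follows from Proposition~\ref{prop:upper} with $\mu=0$ and $r=N$, and from Proposition~\ref{prop:lower}(1).
\end{proof}

\begin{corollary}[Budget Allocation Rule for Fixed $n$]\label{cor:fixed}
Let $Y$ be quasi-uniform, and let $B$ have interior points relative to its affine hull, which has dimension $D\geq1$. Then, with constants that also depend on $B$,
\[
\cE_0(\bG)\asymp\big(m^{-\sigma/d}+N^{-\nu/D}\big)^{1-\theta/\sigma}.
\]
The error tends to zero whenever $N,m\to\infty$, without any coupling. In the setting of Assumption~\ref{ass:K}, where $D=np$, the oracle rate is attainable if and only if
\[
N\gtrsim N_*=m^{\frac{2\sigma np}{d(2\alpha-np)}} .
\]
\end{corollary}

\begin{proof}
The set $B$ lies between two $D$-dimensional balls, and $\delta_N\asymp N^{-1/D}$ for both.
\end{proof}

For a Sobolev ball, the dependence on $n$ can be given in full. This addresses Observation~\ref{obs:n}.

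\begin{assumption}\label{ass:sobolev}
The domain $\Omega\subseteq\R^k$ is bounded and Lipschitz. The class $\cM$ is the closed unit ball of $H^s(\Omega)^p$, where $\beta:=s/k>1/2$. The sets $X$ and $Y$ are quasi-uniform.
\end{assumption}

\begin{corollary}[Budget Allocation Rule for All $n$]\label{cor:sobolev}
Let Assumption~\ref{ass:sobolev} hold, and equip $\R^{np}$ with the norm $n^{-1/2}\|\cdot\|_2$. Put $J=\min\{np,\log(eN)\}$. Then, uniformly in $N,n,m\geq1$,
\[
\cE_0(\bG)\asymp\Big(m^{-\sigma/d}+J^{-\nu(\beta+1/2)}N^{-\nu/(np)}\Big)^{1-\theta/\sigma}.
\]
The oracle rate is attainable if and only if $J^{\beta+1/2}N^{1/(np)}\gtrsim m^{\sigma/(d\nu)}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:singular}, applied on $\Omega$, the set $B$ is an ellipsoid with $D=np$ and $a_j\asymp j^{-\beta}$. It is regular with $\Lambda$ independent of $n$, and $(a_1\cdots a_j)^{1/j}\asymp j^{-\beta}$. It remains to show that, for fixed $b>0$,
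\begin{equation}\label{eq:max}
\max_{j\leq D}j^{-b}N^{-1/j}\asymp\min\{D,\log(eN)\}^{-b}N^{-1/D}\lesssim(\log(eN))^{-b}.
\end{equation}
Put $L=\log(eN)$, so that $N^{-1/j}\asymp e^{-L/j}$. For every $j$ we have $j^{-b}e^{-L/j}\leq CL^{-b}$. If $D\geq L$, then $j=\lfloor L\rfloor$ attains this order, and $N^{-1/D}\asymp1$. If $D<L$, then for $j\leq D$,
\[
j^{-b}e^{-L/j}\leq D^{-b}e^{-L/D}(D/j)^be^{1-D/j}\leq CD^{-b}e^{-L/D},
\]
so $j=D$ is optimal up to a constant. Now take $b=\beta+1/2$ and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Comparison with \citet{Kempf2026}]
We point out three differences.

\emph{(i) Training budget.} In $L_2$, estimate \eqref{eq:Kempf} needs $N\gtrsim N_*^2$ for the oracle rate. By Corollary~\ref{cor:fixed}, the correct order is $N_*$.

\emph{(ii) The earlier threshold.} For $q=2$, quasi-uniform points and $N=N_*^{1-d/(2\sigma)}$, a remark in that paper states the bound $Cm^{-(\sigma-\tau)/d}(\|\cG(u)\|_{H^\sigma}+\|g\|_{H^\alpha})$. This does not follow from \eqref{eq:Kempf}, but it does follow from Theorem~\ref{thm:general}, since then $\ff_2\asymp1$. It is not the oracle rate, because $\|g\|_{H^\alpha}$ grows with $m$. By Corollary~\ref{cor:fixed}, no method reaches the oracle rate on $\bG$ with this budget.

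\emph{(iii) Fill distance.} In Corollary~\ref{cor:sobolev}, a comparison of volumes gives $h_U\geq\max_j(a_1\cdots a_j/N)^{1/j}$ for every $U$. By \eqref{eq:max}, $\delta_N^\nu\leq CJ^{-\nu/2}h_U^\nu$. So even a bound $Ch_U^\nu$ with a dimension-free constant would miss the optimal learning error by a factor of order at least $J^{\nu/2}$.
\end{remark}

\subsection{Noisy Training Data and Regularized Least-Squares}

For $\kappa>0$, both stages average out noise, and the two regularization parameters have to be chosen together. Put
\[
\phi_r:=\Big(\frac{\kappa^2r}{Nm}\Big)^{\frac{\sigma}{2\sigma+d}},\qquad
\eta:=m^{-\sigma/d}+\min_{1\leq r\leq N}\big(\delta_r^\nu+\phi_r\big).
\]

\begin{theorem}\label{thm:noise}
Let $Y$ be quasi-uniform, let $0<\kappa\leq1$, and let $E$ be a $\Lambda$-regular ellipsoid.
\begin{enumerate}
\item If $B\subseteq E$, choose $\lambda=m\eta^2$, $\mu=\kappa^2\eta^{-d/\sigma}/m$ and greedy inputs. Then $\E\|\cG(u)-\cA(u)\|_{W^\tau_q}\leq C\eta^{1-\theta/\sigma}$ for all $\cG\in\bG$ and $u\in\cM$.
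\item If $B\supseteq E$ and $q\leq2$, then $\cE_\kappa(\bG)\geq c\,\eta^{1-\theta/\sigma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $r$ attain the minimum in $\eta$. Then $\mu r/N=\eta^{-d/\sigma}\phi_r^{2+d/\sigma}\leq\eta^2$, so Proposition~\ref{prop:upper} gives $P_{\mu,U}\leq C\eta$ on $B$. By Lemma~\ref{lem:singular} and $2\sigma>d$,
\[
\operatorname{tr}\big(\mathbf K_Y(\mathbf K_Y+\lambda I)^{-1}\big)\leq\sum_{j\geq1}\min\{1,\ Cj^{-2\sigma/d}\eta^{-2}\}\leq C\eta^{-d/\sigma}.
\]
The vector $\mathbf e$ is the sum of a deterministic part, bounded by \eqref{eq:power}, and a centered part with covariance $\kappa^2\|w\|_2^2I$. Since $\|w\|_2^2\leq C\eta^2/\mu$,
\[
\E\|\mathbf e\|_\lambda^2\leq Cm\eta^2+C\kappa^2\eta^{-d/\sigma}\eta^2/\mu\leq C'\lambda .
\]
Proposition~\ref{prop:online} gives the claim.

(2) Here $\theta=\tau$. The pairs $\cG_\pm$ from the proof of Theorem~\ref{thm:main} produce data with the same distribution. Hence $\cE_\kappa(\bG)\geq c(m^{-\sigma/d}+\delta_N^\nu)^{1-\tau/\sigma}$, which suffices if $\phi_N\leq\delta_N^\nu$.

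Otherwise let $r$ be the smallest index with $\phi_r>\delta_r^\nu$. Then $\phi_r\asymp\delta_r^\nu$. Indeed, by \eqref{eq:doubling} we have $\phi_1\leq1\leq(\Lambda\delta_1)^\nu$, and for $r\geq2$ we have $\phi_r\leq2\phi_{r-1}\leq2\delta_{r-1}^\nu\leq2^{1+\nu}\delta_r^\nu$. Take $z$ and $f$ from Proposition~\ref{prop:lower}(2), and put $\varepsilon=f(z)\asymp\phi_r$. Since $\eta\leq m^{-\sigma/d}+2\phi_r$, it remains to prove the lower bound $c\,\varepsilon^{1-\tau/\sigma}$.

We use Assouad's method \citep[see][]{Tsybakov2009}. With the cubes of \eqref{eq:bumps} and signs $\chi_i=\pm1$, define
\[
\cG_\chi(u)=c_2\,f(S_Xu)\sum_{Q_i\text{ sparse}}\chi_i\psi_i .
\]
These operators belong to $\bG$ if $c_2$ is small. Changing one sign shifts the mean of the data by a vector of squared length at most
\[
4c_2^2\cdot\frac Nr\,\varepsilon^2\cdot2mM^{-d}\leq8c_2^2\,\frac{Nm}r\,\varepsilon^{2+d/\sigma}\leq Cc_2^2\kappa^2 .
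\]
For small $c_2$, the two Gaussian distributions therefore have total variation distance at most $1/2$.

Fix $u$ with $S_Xu=z$, and let $R_i=|\cG_\chi(u)-\cA(u)|_{W^\tau_q(Q_i)}$. Consider two sign vectors that differ only at $i$. For the same data, their two values of $R_i$ add up to at least $2c_2\varepsilon|\psi_i|_{W^\tau_q(Q_i)}$. Their two expectations therefore add up to at least half of this. So the average of $\E R_i$ over $\chi$ is at least $c\,\varepsilon M^{\tau-d/q}$ for each sparse cube. By \eqref{eq:bumps} and H\"older's inequality, the error is at least $M^{d/q-d}\sum_iR_i$. There are at least $M^d/2$ sparse cubes, so the average expected error is at least $c\,\varepsilon M^\tau\geq c\,\varepsilon^{1-\tau/\sigma}$.
\end{proof}

\begin{corollary}[Budget Allocation Rule with Noise]
In Theorem~\ref{thm:noise}, let $B=E$ and $q\leq2$. For $\varepsilon>0$, let $r_\varepsilon$ be the smallest $r\geq1$ with $\delta_r^\nu\leq\varepsilon$. The conditions
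\[
m\geq\varepsilon^{-d/\sigma},\qquad N\geq r_\varepsilon,\qquad Nm\geq\kappa^2\,r_\varepsilon\,\varepsilon^{-2-d/\sigma}
\]
are sufficient for $\cE_\kappa(\bG)\leq C\varepsilon^{1-\tau/\sigma}$ and necessary for $\cE_\kappa(\bG)\leq c\,\varepsilon^{1-\tau/\sigma}$.
\end{corollary}

\begin{proof}
The three conditions imply $\eta\leq3\varepsilon$, and they follow from $\eta\leq\varepsilon$.
\end{proof}

\subsection{Learning without a Discretized Operator}

We finally address Observation~\ref{obs:g}. Let Assumption~\ref{ass:sobolev} hold, and let $K$ be the Mat\'ern kernel on the Hilbert space $L_2(\Omega)^p$, as in \citet{Sung2024} and \citet{Shi2026}. Let $\bG_\infty$ be the class of operators with $\sup_\cM\|\cG(u)\|_\cV\leq1$ for which $S_Y\circ\cG$ is the restriction of some $\bar g\in\cH_K^{m\ell}$ with $\|\bar g\|_K\leq\sqrt m$. This class does not depend on $X$, and its members need not factor through $S_X$.

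Let $\omega(x)$ be the value of $\|K(\cdot,u)-K(\cdot,u')\|_K$ when $\|u-u'\|_{L_2}=x$, so that
\[
\omega(x)^2=2\int_0^\infty(1-e^{-tx^2})\,d\varrho(t).
\]
The function $\omega$ is increasing, and $\omega(bx)\leq b\,\omega(x)$ for $b\geq1$. Splitting the integral at $t=x^{-2}$ shows that, for $0<x\leq1$,
\[
\omega(x)\asymp x^{\min\{\nu,1\}}\quad(\nu\neq1),\qquad\omega(x)\asymp x\sqrt{\log(e/x)}\quad(\nu=1).
\]

Let $I_X:\R^{np}\to H^s(\Omega)^p$ be norm-minimal interpolation. Following \citet{Batlle2024}, we equip $\R^{np}$ with the norm $|z|=\|I_Xz\|_{L_2}$, and we use training inputs of the form $u_i=I_Xz_i$. These are choices of the method. The lower bound below holds for arbitrary training inputs in $\cM$.

\begin{theorem}\label{thm:nog}
Let Assumption~\ref{ass:sobolev} hold, and put
\[
\eta_\infty:=m^{-\sigma/d}+\omega(n^{-\beta})+(\log(eN))^{-\nu(\beta+1/2)}.
\]
Then, uniformly in $N,n,m\geq1$ and $0\leq\kappa\leq1$,
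\[
\cE_\kappa(\bG_\infty)\asymp\eta_\infty^{1-\theta/\sigma}.
\]
The two-stage method with $\mu=1$, $\lambda=m\eta_\infty^2$ and greedy $z_1,\dots,z_N$ attains this order.
\end{theorem}

\begin{proof}
Let $\bar a_j\asymp j^{-\beta}$ be the singular values of the embedding $H^s(\Omega)^p\hookrightarrow L_2(\Omega)^p$.

\emph{Upper bound.} The map $\Pi=I_XS_X$ is an orthogonal projection in $H^s$ of rank $np$. Thus $\Pi\cM\subseteq\cM$, and \eqref{eq:sampling} on $\Omega$ gives $\|u-\Pi u\|_{L_2}\leq Cn^{-\beta}$ for $u\in\cM$. The set $B$ is isometric to $\Pi\cM\subseteq L_2$. By the min-max principle, it lies in an ellipsoid with semi-axes $\bar a_1,\dots,\bar a_{np}$, which is regular uniformly in $n$. Proposition~\ref{prop:upper} with $r=\lceil\sqrt N\rceil$ and \eqref{eq:max} yield
\[
\max_BP_{1,U}^2\leq C\big((\log(eN))^{-\nu(2\beta+1)}+N^{-1/2}\big)\leq C'\eta_\infty^2 .
\]
With $w=w(S_Xu)$, we decompose
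\[
\mathbf e=\Big(\sum_iw_i\bar g(u_i)-\bar g(\Pi u)\Big)+\big(\bar g(\Pi u)-\bar g(u)\big)+\kappa\sum_iw_i\boldsymbol\xi_i .
\]
Since $I_X$ is an isometry into $L_2$, \eqref{eq:power} bounds the norm of the first term by $C\sqrt m\,\eta_\infty$. The second term has norm at most $\sqrt m\,\omega(Cn^{-\beta})$. The third has mean square $\kappa^2m\ell\|w\|_2^2\leq Cm\eta_\infty^2$. Thus $\E\|\mathbf e\|_2^2\leq C\lambda$, and Proposition~\ref{prop:online} applies.

\emph{Lower bound in $m$ and $N$.} The set $\cM\subseteq L_2$ contains an ellipsoid with semi-axes $\bar a_1,\dots,\bar a_D$, where $D=\lceil\log(eN)\rceil$. For this ellipsoid, \eqref{eq:max} gives $\delta_N\asymp(\log(eN))^{-\beta-1/2}$. Repeat the proof of Theorem~\ref{thm:main}(2) with $\cG_\pm(u)=\pm f(u)v_\varepsilon$, with $\cM$ in place of $B$, and with $(u_1,\dots,u_N)$ in place of $U$. The two operators produce the same distribution of data. Together with Proposition~\ref{prop:lower}(1), this yields the first and third terms of $\eta_\infty$.

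\emph{Lower bound in $n$.} The singular vectors with indices $np+1,\dots,2np+1$ span a space of dimension $np+1$. It contains some $u_0$ with $\|u_0\|_{H^s}=1$ and $S_Xu_0=0$. Then $x:=\|u_0\|_{L_2}\asymp n^{-\beta}$, and $|\langle u,u_0\rangle_{L_2}|\leq\bar a_{np+1}^2$ for all $u\in\cM$. The function
\[
f=\frac{K(\cdot,u_0)-K(\cdot,-u_0)}{\omega(2x)}
\]
has norm one, and $f(\pm u_0)=\pm\omega(2x)/2$. For $u\in\cM$, the squared $L_2$-distances from $u$ to $u_0$ and to $-u_0$ differ by at most $4\bar a_{np+1}^2$. Since $|e^{-tb}-e^{-tb'}|\leq1-e^{-t|b-b'|}$ for $b,b'\geq0$, it follows that
\[
|f(u)|\leq\frac{\omega(2\bar a_{np+1})^2}{2\,\omega(2x)}.
\]
Hence $\varepsilon:=\max_\cM|f|\asymp f(u_0)\asymp\omega(n^{-\beta})$. The operator $\cG(u)=f(u)v_\varepsilon$ belongs to $\bG_\infty$. Every method returns the same function at $u_0$ and at $-u_0$. At one of them, its expected error is therefore at least $f(u_0)\|v_\varepsilon\|_{W^\tau_q}\geq c\,\varepsilon^{1-\theta/\sigma}$.
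\end{proof}

\begin{corollary}[Budget Allocation Rule without $g$]
In Theorem~\ref{thm:nog}, let $\nu\neq1$. The oracle rate is attainable on $\bG_\infty$ if and only if
\[
n\gtrsim m^{\frac{\sigma}{d\beta\min\{\nu,1\}}}\qquad\text{and}\qquad
\log(eN)\gtrsim m^{\frac{\sigma}{d\nu(\beta+1/2)}} .
\]
\end{corollary}

\begin{proof}
The conditions say that the last two terms of $\eta_\infty$ are $O(m^{-\sigma/d})$.
\end{proof}

When the three terms are balanced, $n\asymp(\log(eN))^{\max\{\nu,1\}(1+1/(2\beta))}$. This grows faster than $\log N$, so $N^{-\nu/(np)}$ tends to one. The balanced budget thus lies in a range where an estimate for fixed $n$ gives no information.

\begin{remark}[Comparison with \citet{Sung2024}]
For scalar outputs and fully observed inputs, \citet[Theorem~2]{Sung2024} find $N$ inputs with
\[
\sup_\cM P_{0,U}^2\leq C(\log N)^{-\beta\min\{\nu,1\}}\log\log N,
\]
and they note that this rate may not be sharp. The optimal order is $(\log N)^{-\nu(2\beta+1)}$. The lower bound is contained in the proof above. For the upper bound, use $P_{0,U}(u)\leq P_{0,U}(\Pi u)+\omega(Cn^{-\beta})$, apply Proposition~\ref{prop:upper} on $\Pi\cM$, and take $n$ large.
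\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have replaced the upper bound of \citet{Kempf2026} by matching upper and lower bounds, which turns budget allocation into a set of necessary and sufficient conditions. With suitable regularization and greedy training inputs, the two-stage kernel method is optimal in order, uniformly in $N$, $n$ and $m$. The learning error is governed by $\delta_N$, which in high dimension is much smaller than the fill distance. Noise adds one condition on the product $Nm$. The absence of a discretized operator adds the term $\omega(n^{-\beta})$.

Several questions remain. The dimension-free bounds are stated in the Mat\'ern norm, and we have not examined how this norm grows with $n$ for specific PDE solution operators. The constant in Theorem~\ref{thm:width} is large, and we report no numerical experiments. For $q>2$, Theorem~\ref{thm:noise} gives only an upper bound. It would also be of interest to know how the budget conditions change under the physics-informed reconstruction of \citet{Kempf2026}.

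\end{document}
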